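# One Example in Every Subclass: Subset Teaching versus Recursive Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

The subset teaching dimension (STD) of Zilles, Lange, Holte, and Zinkevich can increase when concepts are removed from a class, whereas their recursive teaching dimension (RTD) cannot. This raises the question whether large advantages of subset teaching are only an effect of nonmonotonicity. Those authors gave a class of RTD 2 all of whose subclasses have STD at most 1.

We show that this gap is unbounded. For every $u\ge 1$ we construct a finite class in which every subclass, over the same instance space, has STD at most 1, while the RTD of the class is $u$. Moreover, every teacher/learner pair for this class that is valid in the sense of Goldman and Mathias needs $u$ examples for some concept. The classes are extremely large.

We also determine the threshold for this phenomenon when the iteration defining the STD is stopped after one step. If one example then suffices in every subclass, the RTD is at most 2, and this bound is attained. If two examples are allowed, the RTD can exceed $\log_2\log_2 N$ on explicit classes of $N$ concepts.

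**Keywords:** Teaching dimension, Subset teaching, Recursive teaching, No-clash teaching, Monotonicity

## 1. Introduction

A learner who knows how its teacher selects examples can draw conclusions from the selection itself. Subset teaching, introduced by Zilles et al. (2011), formalizes this idea. The teacher starts with the smallest samples that determine the target concept. It then omits examples, as long as what remains would not have been selected for any other concept. The learner anticipates the omissions, which may permit further ones, and so on.

Consider a class consisting of two groups $A$ and $B$ of three concepts each. One instance tells the groups apart. In addition, each concept $c$ has an instance $x_c$ that is positive exactly for $c$ and for the whole other group. No single example determines a concept. However, the example $(x_c,+)$ is of no use for teaching a member of the other group, so a cooperative learner who sees it will conjecture $c$. One example per concept remains sufficient whichever concepts are removed from the class.

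Such robustness is not guaranteed. Zilles et al. (2011, Theorem 35.1) give classes of subset teaching dimension 1 and recursive teaching dimension $u$, but these contain subclasses of subset teaching dimension $u$. A comparison that is not affected by nonmonotonicity should therefore use

$$STD^*(C)=\max\{STD(D)\mid \emptyset\ne D\subseteq C\},$$

the smallest monotonic upper bound on the subset teaching dimension. Their Theorem 35.2 gives a class with $STD^*(C)=1$ and $RTD(C)=2$. This leaves open whether recursive teaching is always within a constant factor, or at least within some function, of $STD^*$.

Our main result, Theorem 8, shows that it is not: there are classes with $STD^*(C)=1$ and any prescribed positive value of $RTD(C)$. The lower bound holds for every teacher/learner pair that is valid in the sense of Goldman and Mathias (1996).

Iteration is indispensable for this result. Theorem 7 shows that if a single iteration brings all samples in all subclasses down to one example, then the recursive teaching dimension is at most 2. The class with two groups described above is thus extremal. With two examples, on the other hand, a single iteration already gives an unbounded gap. We prove this first, in Theorem 6, since its short proof introduces the structure on which the main construction is built.

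## 2. Related work

Teaching sets go back to Shinohara and Miyano (1991) and Goldman and Kearns (1995). Balbach (2008) studied iterated reasoning about sample sizes, and Zilles et al. (2011) introduced subset teaching and recursive teaching. To our knowledge, the separation of 1 from 2 in the latter paper has not been improved.

Kirkpatrick et al. (2019) showed that the no-clash teaching dimension is the optimal sample complexity under Goldman and Mathias's condition. It can be 1 when the recursive teaching dimension is logarithmic in the size of the class (Simon, 2023). Mansouri et al. (2022) made subset teaching monotonic in a different way from ours, by optimizing over sequences of shrinking samples that need not start at minimal teaching sets. Their parameter is at most the VC-dimension and at most the recursive teaching dimension. Both of these models allow the teacher to be designed for the class. An upper bound on $STD^*$ instead has to control one fixed procedure on all subclasses.

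The recursive teaching dimension is at most quadratic in the VC-dimension (Hu et al., 2017). Matching lower bounds, also for no-clash teaching, were obtained by Hanneke and Shaeiri (2026) and announced by Benevides et al. (2026). The construction of Hanneke and Shaeiri is technically the closest to ours. Each of their concepts repeats a smaller concept in one copy of a smaller instance space and displays prescribed concepts in other copies, with the prescriptions coming from affine geometry. Their teaching lower bounds change the distinguished copy at a level that the sample misses. We use this recursive scheme and this type of lower bound as well. Our contribution is the design and analysis that keep subset teaching sets small in every subclass, together with the limit for one iteration.

## 3. The subset teaching dimension and its monotonic envelope

All instance spaces are finite, and all concept classes and subclasses are nonempty. Passing to a subclass never changes the instance space. An *example* is an instance with a label $+$ or $-$, and a *sample* is a set of examples. We write $Cons(S,C)$ for the set of concepts in $C$ that are consistent with a sample $S$.

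### 3.1 Teaching sets and valid teachers

A sample $S$ is a *teaching set* for $c$ in $C$ if $Cons(S,C)=\{c\}$. It is *minimal* if it has the least possible size, which is denoted by $TD(c,C)$. Let $TS(c,C)$ be the set of minimal teaching sets for $c$, and let $TD(C)=\max_{c\in C}TD(c,C)$. For the recursive teaching dimension we use the standard characterization (see Doliwa et al., 2014)

$$RTD(C)=\max_{D\subseteq C}\ \min_{c\in D}\ TD(c,D).$$

A *teacher* $\tau$ assigns to each concept a sample consistent with it. A teacher/learner pair is *valid* in the sense of Goldman and Mathias if the learner returns $c$ on every superset of $\tau(c)$ that is consistent with $c$. Two distinct concepts *clash* if each is consistent with the sample of the other. A valid pair has no clash, since its learner would have to return both concepts on the union of their samples.

The *no-clash teaching dimension* $NCTD(C)$ is the minimum of $\max_c|\tau(c)|$ over all teachers without clashes. It satisfies (Kirkpatrick et al., 2019)

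$$NCTD(C)\le RTD(C)\le TD(C).\tag{1}$$

### 3.2 Subset teaching sets

**Definition 1 (Zilles et al. (2011))** *Let $STS^0(c,C)=TS(c,C)$ and $STD^0(c,C)=TD(c,C)$. Call a sample $k$-private for $c$ if it is contained in a member of $STS^k(c,C)$ and in no member of $STS^k(b,C)$ for any $b\in C\setminus\{c\}$. Let $STD^{k+1}(c,C)$ be the least size of a $k$-private sample for $c$, and let $STS^{k+1}(c,C)$ consist of all $k$-private samples for $c$ of this size.*

*The eventual value of $STD^k(c,C)$ is denoted by $STD(c,C)$, and $STD(C)=\max_{c\in C}STD(c,C)$.*

We say that $c$ *uses* an example or a sample if it occurs within a minimal teaching set for $c$. *Private* means 0-private, that is, used by $c$ and by no other concept of the class under consideration. A *pair* is a sample of size two.

**Definition 2** *For a concept class $C$, let*

$$STD^*(C)=\max_{D\subseteq C}STD(D),\qquad STD^*_1(C)=\max_{D\subseteq C}\ \max_{d\in D}\ STD^1(d,D).$$

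Each member of $STS^{k+1}(c,C)$ is contained in a member of $STS^k(c,C)$. By induction, each member of $STS^k(c,C)$ is therefore $k$-private for $c$. Consequently $STD^k(c,C)$ does not increase with $k$, and $STS^k(c,C)$ changes only when $STD^k(c,C)$ decreases. In particular, $STD^*(C)\le STD_1^*(C)$. In a class of at least two concepts, the empty sample is never $k$-private.

The following criterion reduces the analysis of all iterations to statements about minimal teaching sets.

**Lemma 3** *Let $|D|\ge2$ and $STD^1(d,D)\le2$ for all $d\in D$. Suppose that every nonempty set $Q\subseteq\{d\in D\mid STD^1(d,D)=2\}$ has the following property: some $d\in Q$ has a private pair containing an example that no other member of $Q$ uses. Here privacy and use refer to $D$. Then $STD(D)=1$.*

*Proof.* Assume that $Q=\{d\mid STD(d,D)=2\}$ is nonempty. Let $d$ and $z$ be the concept and the example provided for $Q$. Choose $k\ge1$ so large that the iteration has stabilized.

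Since $STS^k(d,D)=STS^1(d,D)$, the example $z$ occurs in a member of $STS^k(d,D)$. It occurs in no member of $STS^k(b,D)$ with $b\in Q\setminus\{d\}$, because $b$ does not use it. For $b\notin Q$, the members of $STS^k(b,D)$ are singletons that are $k$-private for $b$, so none of them is $\{z\}$. Hence $\{z\}$ is $k$-private for $d$, in contradiction to $d\in Q$. □

## 4. Teaching every subclass with two examples

### 4.1 Concept classes on trees

In both of our constructions the concepts are the leaves of a tree. Let $I_1,\dots,I_h$ be nonempty finite sets. Let $L_t=I_t\times\dots\times I_1$, where $L_0$ contains only the empty tuple.

A *node of height $t$* is a tuple $v=(v_h,\dots,v_{t+1})\in I_h\times\dots\times I_{t+1}$. It is *inner* if $t\ge1$, and its children are then the tuples $vi$ with $i\in I_t$. The root has height $h$, and the leaves are the elements of $L_h$. A node lies *under* $w$ if it has $w$ as a prefix, equality being allowed. The node of height $t$ on the path to a leaf $d$ is denoted by $d[t]$. Distinct leaves $b,d$ *branch at height $j$* if $j$ is the largest index with $b_j\ne d_j$.

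Each leaf will select a child at every inner node, including the nodes that are not on its own path.

**Definition 4** *Fix maps $\gamma_t:I_t\times I_t\to L_{t-1}$ for $1\le t\le h$. The view $\pi_v(c)\in L_t$ of a leaf $c$ at a node $v$ of height $t$ is defined recursively. At the root it is $c$. If $\pi_v(c)=(k,y)$ with $k\in I_t$ and $y\in L_{t-1}$, then*

$$\pi_{vi}(c)=\begin{cases}y,&\text{if } i=k,\\ \gamma_t(i,k),&\text{if } i\ne k.\end{cases}$$

*The first coordinate $k$ is called the pointer of $c$ at $v$ and is denoted by $p_v(c)$.*

**Lemma 5** *Let $c,d$ be leaves.*

1. *$p_{d[t]}(d)=d_t$ for all $t\ge1$.*
2. *If $p_w(c)=p_w(d)=k$, then $p_v(c)=p_v(d)$ for every inner node $v$ under a child $wi$ with $i\ne k$.*
3. *If $c$ and $d$ branch at height $t$ and $\gamma_t(d_t,c_t)=(d_{t-1},\dots,d_1)$, then $p_{d[s]}(c)=d_s$ for all $s\ne t$.*

*Proof.* The view of $d$ at $d[t]$ is $(d_t,\dots,d_1)$, which gives Assertion 1. In Assertion 2, the two views at $wi$ coincide, and they determine all views under $wi$. In Assertion 3, the case $s>t$ follows from Assertion 1. The case $s<t$ holds because $c$ and $d$ have the same view at $d[t-1]$. □

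The *level* of an inner node $v$ with respect to $d$ is the least $j$ such that $v$ lies under $d[j]$. Lemma 5.2 yields the following:

$$\text{if } p_{d[j]}(c)=d_j, \text{ then } p_v(c)=p_v(d) \text{ for all } v \text{ of level } j \text{ with respect to } d.\tag{2}$$

### 4.2 An explicit class

**Theorem 6** *Let $h\ge1$ and let $q$ be a prime power. There is a class $C$ of $q^{2^h-1}$ concepts with the following properties.*

1. *$STD^*_1(C)\le2$.*
2. *$TD(c,C)=h$ for all $c\in C$, and hence $RTD(C)=h$.*
3. *Every teacher without clashes gives at least $(1-1/q)h$ examples on average over $C$. If $q>h$, then $NCTD(C)=h$.*

*Proof.* Let $I_t=\mathbb F_q\times L_{t-1}$, so that $L_t$ is a vector space of dimension $2^t-1$ over $\mathbb F_q$. Define

$$\gamma_t\big((a,y),(a',y')\big)=\frac{y'-y}{a'-a}\quad\text{if } a\ne a',$$

and let the value be $0$ otherwise. The instances are all $(v,i)$ such that $vi$ is a child of the inner node $v$. A leaf $c$ labels $(v,i)$ positively if and only if $p_v(c)=i$. Distinct leaves give distinct concepts, since their pointers differ where they branch. Let $C$ be the class of all leaves. The level of an example with instance $(v,i)$ is the level of $v$.

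*Assertion 1.* Fix $D\subseteq C$ and $d\in D$. By (2), the positive example with instance $(d[j],d_j)$ implies all examples of level $j$ that are consistent with $d$. A minimal teaching set for $d$ in $D$ therefore contains at most one example of each level with respect to $d$.

Let $S\in TS(d,D)$. We may assume $|S|\ge2$. Let $e,z$ be its two examples of lowest level. Assume that some $b\in D\setminus\{d\}$ uses $\{e,z\}$, and let $b$ and $d$ branch at height $j$. Some example in $S\setminus\{e,z\}$ excludes $b$, and by (2) its level is at most $j$. Thus $e$ and $z$ have levels smaller than $j$, and their nodes lie under $d[j-1]$. With respect to $b$, both then have level $j$. This is impossible in a minimal teaching set for $b$. Hence $\{e,z\}$ is private for $d$.

*Assertion 2.* Fix $t$. For a node $v$ of height $t$ and $y_0,y\in L_{t-1}$, call

$$\{(v,(a,y_0+ay),y)\mid a\in\mathbb F_q\}$$

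a *$t$-line*. The $t$-lines partition $C$ into sets of size $q$. If $c$ and $d$ lie on the same $t$-line, then Lemma 5.3 and (2) show that they differ only on instances of level $t$ with respect to $d$. Every teaching set for $d$ in $C$ thus needs an example of each level. Conversely, the $h$ positive examples with instances $(d[t],d_t)$ form a teaching set.

*Assertion 3.* Two concepts on a $t$-line clash if neither receives an example of level $t$ with respect to itself. Hence, for each $t$, at least a fraction $1-1/q$ of the concepts receive such an example. Summing over $t$ gives the bound on the average. For $q>h$ this bound exceeds $h-1$, and (1) gives $NCTD(C)=h$. □

The last count adapts the degree bound of Kirkpatrick et al. (2019) from edges to lines. For $q=2$ we obtain $RTD(C)=\log_2(1+\log_2|C|)$. For a prime $q$ with $h<q\le2h$ we obtain $NCTD(C)=(1-o(1))\log_2\log_2|C|$.

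## 5. Why one example requires more than one iteration

One might hope to refine Theorem 6 so that every concept has a private example in every subclass with at least two concepts. This is impossible, whatever construction is used.

**Theorem 7**

1. *If $STD_1^*(C)\le1$, then $RTD(C)\le2$.*
2. *There is a class $C$ with $STD_1^*(C)=1$ and $RTD(C)=2$.*

*Proof. Assertion 1.* Assume $RTD(C)\ge3$. Choose an inclusion-minimal subclass $D$ in which every concept has teaching dimension at least 3. For each $d\in D$, fix an example $e_d$ that is private for $d$ in $D$. Let

$$E_d=Cons(\{e_d\},D),\qquad K_d=D\setminus E_d.$$

Then $d\in E_d$. Also $K_d\neq\emptyset$, because $e_d$ belongs to a minimal teaching set. Moreover,

$$TD(b,E_d)\ge3\quad\text{for all } b\in E_d\setminus\{d\}.\tag{3}$$

Otherwise, adding $e_d$ to a minimal teaching set for $b$ in $E_d$ would give a teaching set of size at most 3 in $D$. This set would be minimal, so $b$ would use $e_d$.

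Call $p\in B$ a *leader* of a set $B\subseteq D$ if $p\in K_b$ for all $b\in B\setminus\{p\}$.

*Observation.* If $B\ne\emptyset$ and the sets $K_b$, $b\in B$, have a common element, then $B$ has a leader.

Indeed, $U=\bigcup_{b\in B}E_b$ is a proper subclass of $D$, so some $p\in U$ has $TD(p,U)\le2$. By (3), $p\in E_b$ with $b\in B$ implies $b=p$. Thus $p$ belongs to $B$ and is a leader.

Now choose an inclusion-minimal set $H\subseteq D$ with the following two properties, both of which $D$ has.

- (i) $K_a\subseteq H$ for some $a\in H$.
- (ii) Some concept of $D$ belongs to every set $K_a$ with $a\in H$ and $K_a\not\subseteq H$.

Let $B=\{a\in H\mid K_a\not\subseteq H\}$. Let $p$ be a leader of $B$, or any element of $H$ if $B=\emptyset$. Put $H'=H\setminus\{p\}$. Whenever $a\in H'$ and $K_a\not\subseteq H'$, we have $p\in K_a$: for $a\in B$ this holds by the choice of $p$, and for $a\notin B$ it is immediate. So $H'$ satisfies (ii), and by minimality it violates (i). It follows that $p\in K_a$ for *all* $a\in H'$.

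Every nonempty subset of $H$ now has a leader. If it contains $p$, then $p$ is one, and otherwise the Observation applies. Take $a$ as in (i), and remove leaders from $K_a$ one at a time until a single concept $b$ remains. Then $K_a\setminus\{b\}\subseteq K_b$, so $K_a\cap E_b=\{b\}$. Hence $e_b$, together with $e_a$ with its label reversed, is a teaching set for $b$ in $D$. This contradicts the choice of $D$.

*Assertion 2.* Take the class $C=A\cup B$ from the introduction; see Table 1. Every example is consistent with at least two concepts, and the labels of $x_0$ and $x_c$ determine $c$. Thus $RTD(C)=2$.

Let $D\subseteq C$. By symmetry, it suffices to find a private example for each $a\in A\cap D$ with $TD(a,D)=2$. This concept uses $(x_a,+)$. Any other concept using it would be some $b\in B\cap D$ with a minimal teaching set $\{(x_a,+),e\}$. Here $e$ must exclude $a$ and all other members of $B\cap D$. The set $Cons(\{e\},C)$ is then of the form $B\setminus\{b'\}$, $B$, or $\{a'\}\cup B$. In the first case $e$ alone teaches $b$ in $D$. In the other cases $B\cap D=\{b\}$, so $(x_0,-)$ does. Either way, minimality is contradicted. □

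| concept | $x_0$ | $x_{a_1}$ | $x_{a_2}$ | $x_{a_3}$ | $x_{b_1}$ | $x_{b_2}$ | $x_{b_3}$ |
|---|---|---|---|---|---|---|---|
| $a_1$ | + | [+] | − | − | + | + | + |
| $a_2$ | + | − | [+] | − | + | + | + |
| $a_3$ | + | − | − | [+] | + | + | + |
| $b_1$ | − | + | + | + | [+] | − | − |
| $b_2$ | − | + | + | + | − | [+] | − |
| $b_3$ | − | + | + | + | − | − | [+] |

Table 1: A class attaining the bound in Theorem 7. Square brackets mark a private example for each concept.

## 6. Teaching every subclass with one example

When the iteration runs to its end, the bound of Theorem 7 disappears.

**Theorem 8** *For each $u\ge1$ there is a finite concept class $C$ such that*

1. *$NCTD(C)=RTD(C)=TD(C)=u$;*
2. *$STD(D)=1$ for every $D\subseteq C$ with $|D|\ge2$.*

We add two features to the tree construction. First, an instance at a node may also test the pointers at the ancestors of that node. The permitted power of these tests at least doubles with each height, so that two low examples can be replaced by a single higher one. This provides the private pairs required by Lemma 3.

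Second, different nodes receive very different numbers of tests. Among any set of competing concepts, one with the most tests available can then choose a teaching set that its competitors cannot imitate.

### 6.1 The construction

Let $n_0=0$ and $n_{j+1}=n_j+2^{n_j}$. Fix $u$ and put $h=n_{u-1}+1$, so that $u\le h$.

Call a finite set $\Omega$ *large for $(M,\rho)$* if

$$\binom{|\Omega|}{W}>M\,2^{\rho}\,(|\Omega|+1)^{W-1}\quad\text{for all } 1\le W\le\rho.\tag{4}$$

Such sets exist, since the left side has higher degree in $|\Omega|$ than the right side.

**Definition 9** *Let $I_1$ have two elements. For $s=2,\dots,h$, define $I_s$ and $\gamma_s$ as follows. Let $V_s$ be the set of all tuples $(v_{s-1},\dots,v_{t+1})\in I_{s-1}\times\dots\times I_{t+1}$ with $1\le t<s$, and let*

$$\beta_s=|L_{s-1}|\,(h+1)^h\,2^h\prod_{t<s}2^{|I_t|}.$$

1. *Let $\rho_s^A=h(h+1)^{|V_s|}$, and let $\Omega_s^A$ be large for $(\beta_s,\rho_s^A)$. The set $A_s$ consists of all $i=(y_i,F_i)$ with $y_i\in L_{s-1}$, $F_i\subseteq\Omega_s^A$, and $|F_i|\le\rho_s^A$.*
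2. *Let $\rho_s^B=|A_s|\,h(h+1)^{|A_s||V_s|}$, and let $\Omega_s^B$ be large for $(|A_s|\beta_s,\rho_s^B)$. The set $B_s$ consists of all $k=(g_k,F_k)$ with $g_k:A_s\to L_{s-1}$, $F_k\subseteq\Omega_s^B$, and $|F_k|\le\rho_s^B$.*
3. *Let $I_s$ be the disjoint union of the two sides $A_s$ and $B_s$. For $i\in A_s$ and $k\in B_s$, put $\gamma_s(i,k)=g_k(i)$ and $\gamma_s(k,i)=y_i$. The remaining values of $\gamma_s$ are arbitrary.*

Next we assign weights to nodes. Number the tuples in $V_s$ by a bijection $\nu:V_s\to\{1,\dots,|V_s|\}$ that gives shorter tuples larger numbers. Let $\mu$ map $A_s$ bijectively to $\{0,\dots,|A_s|-1\}$ and vanish on $B_s$. For an inner node $v$ of height $t<s$, put

$$\omega_s(v)=(h+1)^{\mu(v_s)|V_s|+\nu(v_{s-1},\dots,v_{t+1})}.$$

We need only three properties of these weights.

- **(W1)** If $v,v'$ are inner nodes of heights $t<t'<s$ and $v_s=v'_s$, then $\omega_s(v')\ge2\,\omega_s(v)$.
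- **(W2)** Let $w$ have height $s$, and let $J$ be either $A_s$ or a one-element subset of $B_s$. A multiset of at most $h$ inner nodes under the children $wi$, $i\in J$, is determined by the sum of its weights $\omega_s$. Indeed, these nodes have distinct powers of $h+1$ as weights.
- **(W3)** A sum of at most $h$ weights $\omega_s(v)$ is at most $\rho_s^A$ if all $v_s$ are in $B_s$. It is at most $\rho_s^B/|A_s|$ if all $v_s$ are in $A_s$.

**Definition 10** *A filter of height $s\ge2$ with center $i\in I_s$ is either closed or open. The closed filter accepts only $i$. An open filter is a map $T$ from $L_{s-1}$ to the subsets of $\Omega_s^B$ if $i\in A_s$, and to the subsets of $\Omega_s^A$ if $i\in B_s$. It accepts exactly $i$ and those $k$ on the side opposite to $i$ for which*

$$T(\gamma_s(i,k))\subseteq F_k.$$

*Its strength is $\max_y|T(y)|$.*

*An instance of height $t\ge1$ is a triple $(v,Z,\Phi)$, where $v$ is a node of height $t$, $Z\subseteq I_t$, and $\Phi=(\Phi_s)_{t<s\le h}$ satisfies the following conditions.*

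- *$\Phi_s$ is a filter of height $s$ with center $v_s$.*
- *At most $2^{t-1}-1$ of the filters are closed.*
- *Each open filter $\Phi_s$ has strength at most $\omega_s(v)$.*

*A leaf $c$ passes these filters if each $\Phi_s$ accepts the pointer of $c$ at the ancestor of $v$ of height $s$. The leaf labels the instance positively if and only if it passes the filters and $p_v(c)\in Z$.*

For the rest of this section, $C$ is the class of all leaves, over the space of all these instances. As before, distinct leaves give distinct concepts. An example inherits the node, the height, and the filters of its instance.

### 6.2 Canonical samples

An example is *canonical for $d$* if it is positive and its instance has the form $(d[t],\{d_t\},\Phi)$. Such an example is consistent with $d$. It *covers* its own height and the heights of its closed filters. A sample is canonical for $d$ if all its examples are, and it covers the heights that they cover.

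An example is *$t$-light* if the following two conditions hold.

- It has at most $2^{t-1}-1$ closed filters.
- Each of its open filters, say of height $s$ and center $i$, has strength at most $\omega_s(v)$ for some inner node $v$ of height at most $\min\{t,s-1\}$ with $v_s=i$.

Every example of height $t$ is $t$-light. Lightness is preserved by increasing $t$ and by dropping filters.

**Lemma 11** *Let $e$ be an example consistent with $d$ whose node has level $j$ with respect to $d$. There is an example $e'$ of height $j$, canonical for $d$, such that every concept consistent with $e'$ is consistent with $e$. If $e$ is $t$-light, then so is $e'$.*

*Proof.* Let $x=(v,Z,\Phi)$ be the instance of $e$. Take the positive example $e'$ with instance $(d[j],\{d_j\},(\Phi_s)_{s>j})$, which is admissible by (W1). A concept $c$ consistent with $e'$ passes the filters of $x$ above height $j$, as does $d$. All remaining conditions of $x$ concern nodes of level $j$, where $c$ and $d$ have the same pointers by (2). Hence $c(x)=d(x)$. □

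In particular, every concept has a canonical minimal teaching set in every subclass containing it.

For a canonical sample $S$, let $W_s(S)$ be the sum of the weights $\omega_s$ of the nodes of its examples of height less than $s$, counted with multiplicity.

**Lemma 12** *Let $S$ be canonical for $d$. Then*

$$Cons(S,C)=\{c\mid p_{d[s]}(c)\in P_s\text{ for all } 1\le s\le h\},$$

*where the sets $P_s$ are as follows.*

1. *If $S$ covers $s$, then $P_s=\{d_s\}$.*
2. *If $S$ has no example of height at most $s$, then $P_s=I_s$.*
3. *Otherwise, $P_s$ is the set accepted by an open filter with center $d_s$ and strength at most $W_s(S)$. Every such filter can be obtained by changing only the filters of height $s$ in $S$.*

*Proof.* Let $P_s$ be the intersection of the conditions that the examples impose at $d[s]$. Open filters with a common center accept together exactly what their pointwise union accepts. Conversely, each set $T(y)$ of size at most $W_s(S)$ can be split into parts whose sizes respect the individual weights. □

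### 6.3 The sample complexity of valid teachers

**Proposition 13** *$NCTD(C)=RTD(C)=TD(C)=u$.*

*Proof.* A canonical example of height $n_j+1$ can cover all heights from $n_j+1$ to $\min\{n_{j+1},h\}$. Taking $j=0,\dots,u-1$, we cover all heights with $u$ examples. Such a sample is a teaching set, so $TD(C)\le u$.

Conversely, covering all heights requires $u$ examples. To see this, sort the examples of a covering sample by increasing height. Suppose that $j<u$ and that the first $j$ examples cover at most $n_j$ heights. They miss a height that is at most $n_j+1\le h$. So there is a next example, and its height is at most $n_j+1$. It covers at most $2^{n_j}$ heights, and hence the first $j+1$ examples cover at most $n_{j+1}$. Induction gives at least $u$ examples.

By (1), it remains to exclude a teacher $\tau$ without clashes whose samples all have size less than $u$. By Lemma 11 we may assume that its samples are canonical. We prove the following statement by induction on $t$. For $t=h$ it contradicts the preceding paragraph.

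> Under every node $v$ of height $t$ there is a concept whose sample covers $1,\dots,t$.

For $t=0$ there is nothing to prove. Let $t\ge1$. For each $i\in I_t$, the induction hypothesis gives a concept $c^i=(v,i,y^i)$ whose sample covers $1,\dots,t-1$. Assume that none of these samples covers $t$. If $t=1$, the two concepts $c^i$ clash by Lemma 12.

If $t\ge2$, the condition of $\tau(c^i)$ at height $t$ is an open filter. Let $T_i$ be its value at $y^i$. Define $k\in B_t$ and then $a\in A_t$ by

$$g_k(i)=y^i\ \ (i\in A_t),\qquad F_k=\bigcup_{i\in A_t}T_i,\qquad y_a=y^k,\qquad F_a=T_k.$$

Both elements exist by (W3). We have $\gamma_t(a,k)=y^a$ and $T_a\subseteq F_k$. By Lemmas 5.3 and 12, $c^k$ is consistent with $\tau(c^a)$. Likewise $\gamma_t(k,a)=y^k$ and $T_k\subseteq F_a$, so $c^a$ is consistent with $\tau(c^k)$. This clash completes the induction. □

### 6.4 The first iteration

From now on, fix a subclass $D\subseteq C$ with $|D|\ge2$. Teaching sets, use, and privacy refer to $D$. By Proposition 13, minimal teaching sets have at most $h$ examples.

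**Lemma 14** *Let $S\cup\{z\}$ be a minimal teaching set for $d$, where $S$ is nonempty and canonical for $d$, and $z\notin S$ is a positive example whose node is on the path of $d$. Let $e$ be a lowest example in $S$, let $t$ be its height, and suppose that $z$ has height at least $t$. Then $\{e,z\}$ is private for $d$ in each of the following cases.*

- *(a) $z$ is $t$-light.*
- *(b) $z$ is canonical for $d$, and no example in $S\setminus\{e\}$ is lower than $z$.*

*Proof.* Assume that $b\ne d$ uses $\{e,z\}$, and let $b$ and $d$ branch at height $j$. The concept $b$ is consistent with all examples in $S\cup\{z\}$ of height greater than $j$. It is inconsistent with every example of height $j$ that is canonical for $d$.

If $j\le t$, consistency with $e$ gives $j<t$. Then $b$ is consistent with all of $S\cup\{z\}$, which is impossible. So $j>t$. In case (b), $j$ also exceeds the height of $z$. Otherwise $j$ would be smaller than that height, and $b$ would be consistent with $S\setminus\{e\}$ as well as with $e$ and $z$. In both cases, therefore, $e$ and $z$ are $(j-1)$-light.

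For $s>j$ define a filter $\Psi_s$ with center $b_s=d_s$. It is closed if $z$ has height $s$, or if $e$ or $z$ has a closed filter of height $s$. Otherwise it is the pointwise union of the one or two open filters that $e$ and $z$ have at height $s$. The number of closed filters is at most

$$2(2^{j-2}-1)+1=2^{j-1}-1.$$

By (W1), each open $\Psi_s$ has strength at most $\omega_s(b[j])$. So $(b[j],\{b_j\},\Psi)$ is an instance. Let $e'$ be the corresponding positive example, which is canonical for $b$.

A concept consistent with $e'$ meets all conditions of $e$ and $z$ above height $j$. At the nodes $d[s]$ with $1\le s\le j$ it has the same pointers as $b$, by (2), so it meets the remaining conditions too. Replacing $e$ and $z$ by $e'$ thus shortens a minimal teaching set for $b$, a contradiction. □

Case (b) applies to two lowest examples of any canonical minimal teaching set of size at least two. Hence

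$$STD^1(d,D)\le2\quad\text{for all } d\in D.\tag{5}$$

### 6.5 The later iterations

It remains to verify the premise of Lemma 3.

**Lemma 15** *Let $Q\subseteq D$ be a nonempty set of concepts of teaching dimension at least 2. Some $d\in Q$ has a private pair containing an example that no other member of $Q$ uses.*

*Proof.* Consider all examples occurring in canonical minimal teaching sets of members of $Q$. Let $t_0$ be the least height of such an example. Among those that are $t_0$-light, fix one of greatest height $m$. Let $w$ be its node and $\Phi$ its filters. For $Z\subseteq I_m$, let $z(Z)$ be the positive example with instance $(w,Z,\Phi)$. All these examples are $t_0$-light, and the required example will be one of them.

For $d\in Q$ under $w$ and a sample $S$ canonical for $d$, let

$$K(d,S)=\{p_w(c)\mid c\in Cons(S,D)\setminus\{d\},\ c\text{ passes }\Phi\}.$$

Then

$$S\cup\{z(Z)\}\text{ is a teaching set for } d\iff d_m\in Z\ \text{ and }\ Z\cap K(d,S)=\emptyset.\tag{6}$$

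Call $(d,S)$ a *candidate* if in addition $|S|<TD(d,D)$ and $d_m\notin K(d,S)$. For a candidate, $S\cup\{z(\{d_m\})\}$ is a canonical minimal teaching set, and $|S|=TD(d,D)-1$. Candidates exist by the choice of $w$ and $\Phi$.

*Fact 1: If $b\in Q$ uses $z(Z)$, then there is a candidate $(b,S)$ with $b_m\in Z$ and $Z\cap K(b,S)=\emptyset$.*

Take a minimal teaching set for $b$ containing $z(Z)$. If $b$ were not under $w$, then $w$ would have level greater than $m$ with respect to $b$. Lemma 11 would then give a canonical minimal teaching set with a $t_0$-light example of height greater than $m$, contrary to the choice of $m$. So $b$ lies under $w$. Now apply Lemma 11 to the examples other than $z(Z)$, and use (6).

*Fact 2: $K(d,S)\ne\emptyset$ for every candidate $(d,S)$.*

Assume otherwise. If $m=h$, then $\Phi$ is empty and $S$ is already a teaching set, which contradicts $|S|<TD(d,D)$. If $m<h$, add to $S$ the positive example with instance

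$$\big(d[m+1],\{d_{m+1}\},(\Phi_s)_{s>m+1}\big),$$

which is admissible by (W1). Every concept consistent with it passes $\Phi$. We obtain a canonical minimal teaching set with a $t_0$-light example of height $m+1$, again contrary to the choice of $m$.

We distinguish two cases.

*Case 1. Some candidate $(d,S)$ has no example of height less than $m$.*

Then $z(\{d_m\})$ is a lowest example of a canonical minimal teaching set. By Lemma 14(b) it belongs to a private pair for $d$. If $b\in Q$ uses it, then $b$ lies under $w$ and $b_m=d_m$, by Fact 1. Hence $b$ is consistent with the whole teaching set, and $b=d$.

*Case 2. Every candidate has an example of height less than $m$.*

By Fact 2, no candidate covers $m$. Lemma 12 therefore shows that $K(d,S)$ lies on the side of $I_m$ opposite to $d_m$, for every candidate $(d,S)$.

If some candidate has $d_m\in A_m$, let $J=A_m$ and $O=B_m$. Otherwise let $J=\{d_m\}$ for one candidate, and let $O=A_m$. Call a candidate $(b,S)$ *relevant* if $b_m\in J$. Let $\Omega$ and $\rho$ be the parameters of the side $O$ in Definition 9. In both situations, $\Omega$ is large for $(|J|\beta_m,\rho)$. Let $W$ be the largest value of $W_m(S)$ among the relevant candidates. By (W3), $1\le W\le\rho$.

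*Fact 3: There is a set $Y\subseteq O$ with $|Y|\le|J|\beta_m(|\Omega|+1)^{W-1}$ that meets $K(b,S)$ for every relevant candidate $(b,S)$ with $W_m(S)<W$.*

Define the *shape* of a relevant candidate $(b,S)$ to consist of

- the concept $b$,
- the number of examples of each height,
- the set of covered heights, and
- the sets $P_1,\dots,P_{m-1}$ of Lemma 12.

There are at most $|J|\beta_m$ shapes. The shape determines all numbers $W_s=W_s(S)$. It suffices to find at most $(|\Omega|+1)^{W_m}$ elements that meet $K(b,S)$ for all candidates of one fixed shape.

Within a shape, the sets $P_s$ vary only at uncovered heights $s\ge m$. At each such height, $P_s$ is given by an open filter of strength at most $W_s$. By Lemma 12, every choice of these filters can be realized by modifying one sample of the shape, without increasing its size.

We first show that there is a single best choice at the heights above $m$. Given a choice, let $R_s$, for $m\le s\le h$, be the set of views $\pi_{b[s]}(c)$ of those $c\in D\setminus\{b\}$ that pass $\Phi$ and satisfy $p_{b[s']}(c)\in P_{s'}$ for all $s'>s$. The set $R_h$ does not depend on the choice. For $s>m$,

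$$R_{s-1}=\{y\mid(b_s,y)\in R_s\}\ \cup\ \{\gamma_s(b_s,k)\mid k\in P_s\setminus\{b_s\},\ k\text{ begins a member of }R_s\}.\tag{7}$$

We construct a choice with sets $R^*_s$, proceeding from the root downward. At an uncovered height $s>m$, consider for each $y\in L_{s-1}$ those $k$ opposite to $b_s$ that begin a member of $R_s^*$ and satisfy $\gamma_s(b_s,k)=y$. If some admissible value of size at most $W_s$ is contained in none of their sets $F_k$, let $T(y)$ be such a value. Otherwise let $T(y)=\emptyset$.

Under this choice, an element $y$ enters the second part of (7) only if it would do so under every admissible filter applied to $R_s^*$. At covered heights the second part is empty. Since (7) is monotone in $R_s$, downward induction gives $R_s^*\subseteq R_s$ for every other choice.

Whether a concept meets the conditions $P_{m-1},\dots,P_1$ depends only on its view at $w$. Let $K^*$ be the set of first coordinates of those views in $R_m^*$ that meet these conditions. Every candidate $(b,S)$ of the fixed shape satisfies

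$$K(b,S)\supseteq K^*\cap P_m.\tag{8}$$

Since $b_m\in P_m\setminus K(b,S)$, we have $b_m\notin K^*$.

Now combine the best choice above $m$ with any open filter of height $m$, center $b_m$, and strength at most $W_m$. If this filter accepts the set $P$, the resulting sample $S'$ has $K(b,S')=K^*\cap P$. So $(b,S')$ is a candidate, and Fact 2 gives $K^*\cap P\ne\emptyset$.

Consequently there is a $y\in L_{m-1}$ with the following property. For every $G\subseteq\Omega$ with $|G|\le W_m$, some $k\in K^*\cap O$ satisfies

$$\gamma_m(b_m,k)=y\quad\text{and}\quad G\subseteq F_k.$$

If this failed for every $y$, a failing set $G$ for each $y$ would define a filter accepting no element of $K^*$.

Fix this $y$ and select one such $k$ for each $G$. We select at most $(|\Omega|+1)^{W_m}$ elements. Every admissible filter $T$ of height $m$ accepts the element selected for $G=T(y)$. By (8), the selected elements meet $K(b,S)$ for all candidates of the shape. This proves Fact 3.

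We can now choose the example. The sets $F_k$, $k\in Y$, have at most $2^\rho|Y|$ subsets altogether. By (4), some $G\subseteq\Omega$ of size $W$ is contained in none of them.

Take a relevant candidate $(d,S)$ with $W_m(S)=W$. Using Lemma 12, change its filters of height $m$ so that together they form the constant map $y\mapsto G$. It remains a candidate, because the change does not affect concepts whose pointer at $w$ is $d_m$. In particular its size is unchanged, and so is $W_m(S)$. For the modified candidate, $K(d,S)\cap Y=\emptyset$.

*Fact 4: $K(b,S')\not\subseteq K(d,S)$ for every relevant candidate $(b,S')$ with $b\ne d$.*

If $W_m(S')<W$, this follows from Fact 3. Suppose $W_m(S')=W$. By (W2), the examples of height less than $m$ in $S$ and in $S'$ have the same multiset of nodes. Let $v$ be the lowest of these nodes, and let $t$ be its height. Both $b$ and $d$ lie under $v$. Moreover $b_t\ne d_t$, since otherwise $b$ would be consistent with the teaching set $S\cup\{z(\{d_m\})\}$.

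Assume $k\in K(b,S')\cap K(d,S)$. Then there are two concepts with pointer $k\ne d_m$ at $w$, one with pointer $b_t$ at $v$ and the other with pointer $d_t$ at $v$. As $v$ lies under the child $wd_m$, this contradicts Lemma 5.2. So the two sets are disjoint, and Fact 2 completes the proof of Fact 4.

Finally, put

$$Z=J\cup\big(O\setminus K(d,S)\big).$$

By (6), $S\cup\{z(Z)\}$ is a minimal teaching set for $d$. A lowest example $e$ of $S$ has a height $t$ with $t_0\le t<m$. Hence $z(Z)$ is $t$-light, and $\{e,z(Z)\}$ is private for $d$ by Lemma 14(a).

Assume that some $b\in Q\setminus\{d\}$ uses $z(Z)$. Fact 1 gives a candidate $(b,S')$ with $b_m\in Z$ and $Z\cap K(b,S')=\emptyset$. There are three possibilities.

- The candidate is relevant. Then $K(b,S')\subseteq O\setminus Z=K(d,S)$, contradicting Fact 4.
- It is not relevant, and $J=A_m$. Then $b_m\in B_m$, so the nonempty set $K(b,S')$ is contained in $A_m\subseteq Z$, a contradiction.
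- It is not relevant, and $J\subseteq B_m$. Then no candidate has its $m$-th coordinate in $A_m$. So $b_m\in B_m\setminus J$, contradicting $b_m\in Z$.

Thus no other member of $Q$ uses $z(Z)$. □

*Proof of Theorem 8.* Assertion 1 is Proposition 13. Assertion 2 follows from Lemma 3, whose premises are (5) and Lemma 15. □

## 7. Conclusions

The advantage of subset teaching over recursive teaching does not depend on nonmonotonicity. A class can be teachable with one example in each of its subclasses while every teacher/learner pair that is valid in Goldman and Mathias's sense needs arbitrarily many. Conversely, there are classes of recursive teaching dimension 2 and arbitrarily large subset teaching dimension (Zilles et al., 2011, Theorem 36). Hence neither of the monotonic parameters $STD^*$ and $RTD$ is bounded by a function of the other.

Theorem 8 cannot be strengthened in three natural respects. The sample size cannot be smaller than one. By Theorem 7, one iteration cannot suffice when $u\ge3$. Finally, the instance space has to stay fixed. The class of all concepts on $n$ instances has subset teaching dimension $n$. A bound $k$ that survived the deletion of instances as well would therefore bound the VC-dimension by $k$, and so the recursive teaching dimension by $O(k^2)$ (Hu et al., 2017).

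Two quantitative questions remain. The size of the classes in Theorem 8 grows at least like a tower function of $u$, whereas those in Theorem 6 have doubly exponential size, and we do not know whether either rate is necessary. We also do not know whether a fixed number of iterations, for instance two, can bring all subclasses down to one example while the recursive teaching dimension is unbounded.

## References

F. Balbach. Measuring teachability using variants of the teaching dimension. *Theoret. Comput. Sci.*, 397(1-3):94–113, 2008.

F. Benevides, A. da Cunha, A. Ibiapina, and R. Fernandes Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

T. Doliwa, G. Fan, H.U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *J. Mach. Learn. Res.*, 15:3107–3131, 2014.

S.A. Goldman and M.J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.*, 50(1):20–31, 1995.

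S.A. Goldman and H.D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.*, 52(2):255–267, 1996.

S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *Proc. of the Conference on Learning Theory*, PMLR 65, pages 1147–1156, 2017.

D. Kirkpatrick, H.U. Simon, and S. Zilles. Optimal collusion-free teaching. In *Proc. of the International Conference on Algorithmic Learning Theory*, PMLR 98, pages 506–528, 2019.

F. Mansouri, H.U. Simon, A. Singla, and S. Zilles. On batch teaching with sample complexity bounded by VCD. In *Advances in Neural Information Processing Systems 35*, 2022.

A. Shinohara and S. Miyano. Teachability in computational learning. *New Generation Comput.*, 8(4):337–348, 1991.

H.U. Simon. Tournaments, Johnson graphs and NC-teaching. In *Proc. of the International Conference on Algorithmic Learning Theory*, 2023.

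S. Zilles, S. Lange, R. Holte, and M. Zinkevich. Models of cooperative teaching and learning. *J. Mach. Learn. Res.*, 12:349–384, 2011.
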